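# A direct proof of the efficiency of $Z$-estimators indexed by the objective functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main result of Portier (2015). It states that $Z$-estimators whose objective function depends on a parameter $\eta$ converge weakly as a process in $\eta$, and that replacing $\eta$ by a consistent estimate, however slowly convergent, leaves the limit law unchanged. The usual proofs rest on the characterisation of Donsker classes by asymptotic equicontinuity, or on the sample continuity of the limiting Gaussian process. Ours starts from the definition of a Donsker class. A first-moment inequality shows that the empirical process is Lipschitz up to a small additive error, and one deterministic bound then gives both statements.

## 1 Introduction

Let $Z_1,Z_2,\ldots$ be independent observations with common law $P$ on a measurable space $(\mathcal Z,\mathcal A)$. For an integrable function $f:\mathcal Z\to\mathbb R^p$, write
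$$
Pf=\int f\,dP,\qquad \mathbb P_nf=n^{-1}\sum_{i=1}^nf(Z_i),\qquad \mathbb G_nf=n^{1/2}(\mathbb P_n-P)f .
$$
Suppose we are given functions $\psi_\eta(\theta):\mathcal Z\to\mathbb R^p$, indexed by $\theta\in\Theta\subset\mathbb R^p$ and by a tuning parameter $\eta\in\mathcal H$, such as the weight function of a regression. Let $\theta_0(\eta)$ be a zero of $\theta\mapsto P\psi_\eta(\theta)$, let $\widehat\theta(\eta)$ be a zero of $\theta\mapsto\mathbb P_n\psi_\eta(\theta)$, and put
$$
\mathbb Z_n(\eta)=n^{1/2}\big(\widehat\theta(\eta)-\theta_0(\eta)\big).
$$

The main result of Portier (2015) has two parts. The first, Theorem 2 there, says that $\mathbb Z_n$ is asymptotically linear, uniformly over $\mathcal H$, and converges weakly to a Gaussian process. The second, Theorem 3 there, treats the case where $\theta_0$ does not depend on $\eta$. It says that $\widehat\theta(\widehat\eta)$ and $\widehat\theta(\eta_0)$ have the same asymptotic law as soon as $\widehat\eta$ is consistent for $\eta_0$. When $\eta_0$ minimises the asymptotic variance, $\widehat\theta(\widehat\eta)$ is therefore efficient within the family. Our purpose is to prove both parts, at full strength, by a more elementary argument.

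The method behind such results goes back to Huber (1967) and Pollard (1985). Portier follows the version in van der Vaart (1998, Theorem 5.21). The first part can also be obtained from the infinite-dimensional $Z$-theorem of van der Vaart (1995), with the function $\theta_0(\cdot)$ as the parameter; see van der Vaart and Wellner (1996, Theorem 3.3.1 and Lemma 3.3.5). Under other assumptions, processes of $Z$-estimators are treated by the functional delta method in Chernozhukov, Fernández-Val and Melly (2013, Section E.1), and for clustered data in Yomakou, Taamouti and Tsyawo (2026). The substitution of $\widehat\eta$ for $\eta_0$ is studied in Andrews (1994) and van der Vaart and Wellner (2007).

When the hypothesis is the Donsker property, the substantial step in the usual proofs is a quoted one: weak convergence of $\mathbb G_n$ implies asymptotic equicontinuity for the $L_2(P)$-distance $d$. The textbook proof of this implication has three stages:

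1. Construct an auxiliary semimetric for which the class is totally bounded.
2. Obtain equicontinuity, and uniformly continuous limit paths, for that semimetric.
3. Pass from that semimetric to $d$ by a further compactness argument.

See van der Vaart and Wellner (1996, Theorem 1.5.7 through Example 1.5.10) or van der Vaart (1998, Theorem 18.14 and Lemma 18.15).

We replace these stages by one inequality. If the limit process $\mathbb G$ falls with positive probability in a uniform ball $U$ of radius $\epsilon/4$, then every function $z\in U$ satisfies
$$
|z(f)-z(g)|\le\epsilon+\frac{d(f,g)}{\Pr(\mathbb G\in U)}\qquad\text{for all }f,g.
$$
Finitely many such balls contain $\mathbb G_n$ with high probability. What remains is the linearisation of Huber and Pollard, which can now be done for a fixed sample with fixed constants. We allow it to be centred at any nearby function and matrix, so the same bound gives both parts of the result. No auxiliary semimetric, total boundedness of the class, or continuity of sample paths is involved. The second equicontinuity argument and the perturbation of inverse matrices in Portier's proof of efficiency also disappear.

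Section 2 fixes the notation and lists the general facts that we use. The two inequalities are proved in Section 2.1. Weak convergence follows in Section 2.2 and efficiency in Section 2.3.

## 2 Uniform $Z$-estimation theory

We write $|\cdot|$ for the Euclidean norm and the associated operator norm, and $d(f,g)=(P|f-g|^2)^{1/2}$. The space $\ell^\infty(T)$ consists of the bounded functions from $T$ to $\mathbb R^p$, with the supremum norm. Outer probability for the sequence $(Z_1,Z_2,\ldots)$ is denoted by $P_\infty^o$. Convergence in probability and weak convergence are meant in the outer sense, so the estimators need not be measurable.

A class $\Psi$ of square-integrable $\mathbb R^p$-valued functions is *$P$-Donsker* if $\mathbb G_n$ converges weakly in $\ell^\infty(\Psi)$ to a tight Borel random element $\mathbb G$. By the central limit theorem in finite dimension, the marginals of $\mathbb G$ are centred Gaussian, with $E[\mathbb Gf(\mathbb Gg)^T]=P(fg^T)-Pf(Pg)^T$. In particular,
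$$
E|\mathbb Gf-\mathbb Gg|\le\big(E|\mathbb Gf-\mathbb Gg|^2\big)^{1/2}\le d(f,g).\tag{1}
$$

Besides the central limit theorem, we use only the following three facts (van der Vaart and Wellner, 1996, Theorems 1.3.4 and 1.3.6, Example 1.4.7). Let $X_n$ converge weakly, in a normed space, to a tight Borel element $X$.

- *Portmanteau theorem.* For every open set $V$, $\limsup_nP_\infty^o(X_n\notin V)\le\Pr(X\notin V)$.
- *Continuous mapping theorem.* For every continuous map $L$ into a metric space, $L(X_n)$ converges weakly to $L(X)$.
- *Slutsky's lemma.* If the norm of $Y_n$ tends to $0$ in outer probability, then $X_n+Y_n$ converges weakly to $X$.

### 2.1 Two inequalities

The first inequality concerns the empirical process alone.

**Lemma 1.** *Let $\Psi$ be $P$-Donsker and let $0<\epsilon<1$. There is a constant $C\ge1$ such that the set $E_n$ of samples for which*
$$
|\mathbb G_nf|\le C\quad\text{and}\quad|\mathbb G_nf-\mathbb G_ng|\le\epsilon+C\,d(f,g)\qquad\text{for all }f,g\in\Psi\tag{2}
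$$
*satisfies $\limsup_nP_\infty^o(E_n^c)\le\epsilon$.*

*Proof.* Take a compact subset of $\ell^\infty(\Psi)$ that contains $\mathbb G$ with probability at least $1-\epsilon$. Cover it by finitely many open balls of radius $\epsilon/4$, and discard those of probability zero. Let $U_1,\ldots,U_m$ be the remaining balls and $V$ their union. Then $V$ is open and bounded, and $\Pr(\mathbb G\notin V)\le\epsilon$. Let $C$ be an upper bound for the norms of the elements of $V$ and for the numbers $1/\Pr(\mathbb G\in U_j)$.

Fix a nonrandom $z\in U_j$ and $f,g\in\Psi$. On the event $\{\mathbb G\in U_j\}$, the functions $z$ and $\mathbb G$ are uniformly within $\epsilon/2$ of each other, so $|z(f)-z(g)|-\epsilon\le|\mathbb Gf-\mathbb Gg|$. Integrating over this event and using (1) gives
$$
\Pr(\mathbb G\in U_j)\,\big(|z(f)-z(g)|-\epsilon\big)\le d(f,g).
$$
Hence (2) holds whenever $\mathbb G_n\in V$, and the portmanteau theorem concludes the proof. $\square$

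The second inequality is deterministic. In the applications, $g$ is the objective function at the estimator and $u$ is the estimation error.

**Lemma 2.** *Let $0<\epsilon<1$, $C\ge1$ and $K>0$, and put $\gamma=\epsilon/\{(2K+1)C\}$. Fix a sample satisfying (2). Let $f,g\in\Psi$, let $u\in\mathbb R^p$, and let $B$ be an invertible matrix with $|B^{-1}|\le K$. If*
$$
\mathbb P_ng=0,\qquad d(f,g)\le\gamma,\qquad|Pg-Bu|\le\gamma|u|,\tag{3}
$$
*then $|n^{1/2}u+B^{-1}\mathbb G_nf|\le2K\epsilon$.*

*Proof.* Since $K\gamma\le1/2$, we have $|u|\le K|Bu|\le K|Pg|+|u|/2$. As $n^{1/2}Pg=-\mathbb G_ng$, this gives $n^{1/2}|u|\le2KC$. Therefore
$$
|n^{1/2}Bu+\mathbb G_nf|=\big|n^{1/2}(Bu-Pg)+\mathbb G_nf-\mathbb G_ng\big|\le2KC\gamma+\epsilon+C\gamma=2\epsilon .
$$
It remains to apply $B^{-1}$. $\square$

**Remark 1.** The statement of Lemma 1 is a reformulation of two known properties of Donsker classes, boundedness in probability and asymptotic equicontinuity. Expressing uniform continuity as a Lipschitz bound with an additive error is a familiar device (Vanderbei, 1991). Covering a compact set by small balls is also the starting point of the necessity proof in van der Vaart (1998, Theorem 18.14). The shortcut is to integrate over each ball, which produces the distance $d$ at once. We know of no earlier source for this step, although an argument so short may well have been noticed before.

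### 2.2 Weak convergence

In this subsection $\mathcal H$ is an arbitrary set. We assume that
$$
P\psi_\eta(\theta_0(\eta))=0\quad\text{and}\quad\mathbb P_n\psi_\eta(\widehat\theta(\eta))=0\qquad\text{for every }\eta\in\mathcal H,\tag{4}
$$
and we abbreviate $f_\eta=\psi_\eta(\theta_0(\eta))$. The conditions carry the same labels as their counterparts in Portier (2015). In (a4) and (a6), the suprema involving $u$ run over those $\eta$ for which $\theta_0(\eta)+u\in\Theta$.

**Theorem 3** (Portier, 2015, Theorem 2). *Suppose that (4) holds, together with the following conditions.*

- **(a3)** *$\sup_\eta|\widehat\theta(\eta)-\theta_0(\eta)|\to0$ in outer probability.*
- **(a4)** *$\sup_\eta d\big(\psi_\eta(\theta_0(\eta)+u),f_\eta\big)\to0$ as $u\to0$.*
- **(a5)** *For some $\delta>0$, the class $\Psi=\{\psi_\eta(\theta):\eta\in\mathcal H,\ \theta\in\Theta,\ |\theta-\theta_0(\eta)|<\delta\}$ is $P$-Donsker.*
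- **(a6)** *There are invertible matrices $B_\eta$ with $K:=\sup_\eta|B_\eta^{-1}|<\infty$ such that $\sup_\eta|P\psi_\eta(\theta_0(\eta)+u)-B_\eta u|=o(|u|)$ as $u\to0$.*

*Then*
$$
\sup_{\eta\in\mathcal H}\big|\mathbb Z_n(\eta)+B_\eta^{-1}\mathbb G_nf_\eta\big|\overset{P_\infty^o}{\longrightarrow}0.\tag{5}
$$
*Moreover, $\mathbb Z_n$ converges weakly in $\ell^\infty(\mathcal H)$ to a tight centred Gaussian element with covariance function*
$$
(\eta_1,\eta_2)\mapsto B_{\eta_1}^{-1}\,P\big(f_{\eta_1}f_{\eta_2}^T\big)\,\big(B_{\eta_2}^{-1}\big)^T.\tag{6}
$$

By (a3), $\mathbb Z_n$ is bounded outside a set of vanishing outer probability. In the last assertion it may be replaced by $0$ on that set.

*Proof.* Fix $0<\epsilon<1$. Take $C$ and $E_n$ from Lemma 1, and $\gamma$ from Lemma 2. By (a4) and (a6), there is $r\in(0,\delta)$ such that
$$
d\big(\psi_\eta(\theta),f_\eta\big)\le\frac\gamma2,\qquad\big|P\psi_\eta(\theta)-B_\eta(\theta-\theta_0(\eta))\big|\le\frac\gamma2\,|\theta-\theta_0(\eta)|\tag{7}
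$$
for all $\eta\in\mathcal H$ and $\theta\in\Theta$ with $|\theta-\theta_0(\eta)|\le r$. Let
$$
F_n=E_n\cap\Big\{\sup_\eta|\widehat\theta(\eta)-\theta_0(\eta)|\le r\Big\}.
$$
By Lemma 1 and (a3), $\limsup_nP_\infty^o(F_n^c)\le\epsilon$. On $F_n$, relations (4) and (7) show that, for every $\eta$, Lemma 2 applies to
$$
g=\psi_\eta(\widehat\theta(\eta)),\qquad u=\widehat\theta(\eta)-\theta_0(\eta),\tag{8}
$$
with $f=f_\eta$ and $B=B_\eta$. The supremum in (5) is thus at most $2K\epsilon$ on $F_n$. Since $\epsilon$ is arbitrary, (5) follows.

The linear map $L:\ell^\infty(\Psi)\to\ell^\infty(\mathcal H)$ given by $(Lz)(\eta)=-B_\eta^{-1}z(f_\eta)$ has norm at most $K$. Hence $L\mathbb G_n$ converges weakly to $L\mathbb G$, and so does $\mathbb Z_n$, by (5) and Slutsky's lemma. The limit is tight, centred and Gaussian. Its covariance is (6) because $Pf_\eta=0$. $\square$

**Remark 2.** Portier's hypotheses imply those above. The continuity and differentiability conditions there are stated for pairs of parameter values, and we use them only with the first value equal to $\theta_0(\eta)$. The matrices $B_\eta$ are assumed there to be uniformly bounded and uniformly invertible, and we use only the latter property. The final transpose in (6) is missing from Portier's display, but it is dictated by the expansion (5), which is the same in both papers.

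### 2.3 Efficiency

Now let $\mathcal H$ be a subset of a normed space with norm $\|\cdot\|$. When $\theta_0$ does not depend on $\eta$, our conditions (a4) and (a6) follow from the conditions (a4') and (a6') under which Portier states the next result.

**Theorem 4** (Portier, 2015, Theorem 3). *Suppose that (4) and (a3)–(a6) hold. Let $\eta_0\in\mathcal H$, let $\widehat\eta$ be an estimator, and assume the following.*

- **(a7)** *$\theta_0(\eta)=\theta_0$ for all $\eta\in\mathcal H$.*
- **(a8)** *$P_\infty^o(\widehat\eta\notin\mathcal H)\to0$, and $\|\widehat\eta-\eta_0\|\to0$ in outer probability.*
- **(a9)** *$d(f_\eta,f_{\eta_0})\to0$ and $B_\eta\to B_{\eta_0}$ as $\eta\to\eta_0$ in $\mathcal H$.*

*Then $n^{1/2}\big(\widehat\theta(\widehat\eta)-\widehat\theta(\eta_0)\big)\to0$ in outer probability. Both $n^{1/2}(\widehat\theta(\widehat\eta)-\theta_0)$ and $n^{1/2}(\widehat\theta(\eta_0)-\theta_0)$ converge weakly to the centred normal law with covariance $B_{\eta_0}^{-1}P(f_{\eta_0}f_{\eta_0}^T)(B_{\eta_0}^{-1})^T$.*

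*Proof.* Keep $\epsilon$, $\gamma$ and $F_n$ from the previous proof. By (a9), there is a neighbourhood $N$ of $\eta_0$ in $\mathcal H$ on which $d(f_\eta,f_{\eta_0})\le\gamma/2$ and $|B_\eta-B_{\eta_0}|\le\gamma/2$. On $F_n$, for $\eta\in N$, the triangle inequality and (7) show that the pair (8) also satisfies (3) with $f=f_{\eta_0}$ and $B=B_{\eta_0}$. Lemma 2 and (a7) give
$$
\sup_{\eta\in N}\big|n^{1/2}(\widehat\theta(\eta)-\theta_0)+B_{\eta_0}^{-1}\mathbb G_nf_{\eta_0}\big|\le2K\epsilon\qquad\text{on }F_n.
$$
We have $\eta_0\in N$, and $P_\infty^o(\widehat\eta\notin N)\to0$ by (a8). Since $\epsilon$ is arbitrary, both $n^{1/2}(\widehat\theta(\widehat\eta)-\theta_0)$ and $n^{1/2}(\widehat\theta(\eta_0)-\theta_0)$ equal $-B_{\eta_0}^{-1}\mathbb G_nf_{\eta_0}+o_{P_\infty^o}(1)$. The central limit theorem and Slutsky's lemma complete the proof. $\square$

**Remark 3.** Portier writes the first half of (a8) as $P_\infty^o(\widehat\eta\in\mathcal H)\to1$. The two forms agree when the event is measurable. Otherwise the form above is the one that the original proof uses, and it is needed because nothing is assumed about $\widehat\theta(\widehat\eta)$ when $\widehat\eta\notin\mathcal H$.

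**Remark 4.** Both theorems remain true for approximate zeros, that is, when the second equation in (4) is weakened to $\sup_\eta n^{1/2}|\mathbb P_n\psi_\eta(\widehat\theta(\eta))|\to0$ in outer probability. Indeed, suppose in Lemma 2 that $n^{1/2}|\mathbb P_ng|\le\epsilon$. Then $n^{1/2}|Pg|\le2C$, so $n^{1/2}|u|\le4KC$. The identity in the proof acquires the extra term $n^{1/2}\mathbb P_ng$, and the conclusion holds with $4K\epsilon$ in place of $2K\epsilon$.
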